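# Sharp Overflow Bounds for the Unprojected Augmented Lagrangian Method under Round-to-Nearest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what it costs to remove the projection that protects the fixed-point Augmented Lagrangian Method (ALM) from overflow. We consider convex problems with $p$ equality constraints and exactly solved subproblems. The multipliers start at zero and are rounded to the nearest grid point. If the dual step is a fixed fraction $\theta<1$ of the penalty parameter, the multiplier entries can exceed the norm of an optimal multiplier by a factor of order $\sqrt p$, and by no more. For the classical step $\theta=1$, the worst-case factor is $2^{p(1+o(1))}$. The number of guard bits therefore jumps from $\frac12\log_2p+O(1)$ to $p(1+o(1))$. For large $p$, no finite word length suffices beyond a threshold $\theta=1+4^{-p(1+o(1))}$, although the exact method converges for all $0<\theta<2$. The examples have piecewise affine objectives and box constraints. They are built from a Gray code and anti-Hadamard matrices.

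## I. Introduction

An optimization algorithm can be placed safely on fixed-point hardware only if the range of its variables is known in advance. For the problem
$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal X, \tag{1}$$
where $A$ has $p$ rows and $\mathcal X$ is compact, the difficulty lies in the multipliers. The exact ALM never increases their distance to an optimal multiplier $\lambda^\star$. Rounding destroys this property, and adding up the rounding errors gives a bound that grows with the number of iterations.

Jerez et al. [2] met this obstacle for the Alternating Direction Method of Multipliers (ADMM). They knew of no general analytic bound on the multiplier iterates and estimated their range by simulation. Zhang and Zavlanos [1] resolve it for the ALM by projecting the multipliers onto a box, whose size is computed from a bound on $\|\lambda^\star\|$. Their dual step is half of the classical one. Their analysis does not say whether the projection is needed, or how many bits it saves. Related work on rounded gradient methods studies stationarity on finite grids [3], or convergence under the assumption that the iterates are bounded and do not overflow [4].

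We answer both questions for round-to-nearest. Let $\theta$ be the ratio of the dual step to the penalty parameter. With exactly solved subproblems, our results are as follows.

- For the choice $\theta=\frac12$ of [1], and for every fixed $\theta<1$, the projection can be removed at the price of a factor $\Theta(\sqrt p)$ in range (Theorem III.2). The upper bound tolerates sufficiently small subproblem errors.
- For $\theta=1$, the factor is at most $13\sqrt p\,2^p$ (Theorem III.3). Our main result is that, for large $p$, it is at least $2^{p-O(p/\log p)}$ (Theorem IV.6).
- The iterates are bounded if $\theta\le1+4^{-p}/(8p)$. For large $p$, they can diverge once $\theta\ge1+4^{-p+O(p/\log p)}$ (Theorem IV.7).

To our knowledge, these are the first matching upper and lower bounds on the range of the rounded multipliers. They also hold for rounded gradient descent with step $\theta/L$ on $L$-smooth convex functions of $p$ variables that have a minimizer.

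Section II states the model and reduces the design of examples to a system of inequalities. Section III bounds the iterates, and Section IV constructs the exponential and divergent examples. Section V translates the results into word lengths, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, $x^i$ for the coordinates of a vector $x$, and $\log$ for $\log_2$.

**Assumption II.1.** The function $f$ is convex and finite, the set $\mathcal X$ is convex and compact, and the Lagrangian of (1) has a saddle point $(x^\star,\lambda^\star)$.

For a penalty parameter $\rho>0$, let
$$L_\rho(x;\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2,\qquad \Phi(\lambda)=\min_{x\in\mathcal X}L_\rho(x;\lambda).$$
The function $\Phi$ is concave, and its maximizers are the optimal multipliers. Its gradient is $1/\rho$-Lipschitz and equals $Ax-b$ at any minimizer $x$ [5]. We study the following method on a grid of spacing $h$.

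> **Algorithm 1: Rounded ALM without projection**
>
> **Require:** $\rho,h>0$, $\ 0<\theta<2$, $\ B_{in}\ge0$, $\ \lambda_0=0$.
>
> For $k=0,1,2,\dots$:
> 1. Find $\tilde x_k\in\mathcal X$ with $L_\rho(\tilde x_k;\lambda_k)\le\Phi(\lambda_k)+B_{in}$.
> 2. Let $\lambda_{k+1}$ be a point of $h\mathbb Z^p$ nearest to $\lambda_k+\theta\rho(A\tilde x_k-b)$.

For $\theta=\frac12$, this is the method of [1] without the projection, where the dual error comes from a single rounding. All our results hold for every way of breaking ties. By analogy with Gaussian elimination [6], define the *growth factor*
$$\Gamma_p(\theta)=\sup\ \|\lambda_k\|_\infty/\|\lambda^\star\|. \tag{2}$$
The supremum is over all problems with $p$ constraints that satisfy Assumption II.1, all optimal multipliers $\lambda^\star\ne0$, all runs with $B_{in}=0$, and all $k$.

Divide $\lambda$ by $h$, multiply $(A,b)$ by $\rho/h$, and multiply $f$ and $B_{in}$ by $\rho/h^2$. This reduces Algorithm 1 to the case $\rho=h=1$, which we assume in all lemmas and proofs. Then, by [7, Theorem 2.1.5],
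$$\Phi(\lambda')-\Phi(\lambda)\le\langle\nabla\Phi(\lambda),\lambda'-\lambda\rangle-\tfrac12\|\nabla\Phi(\lambda')-\nabla\Phi(\lambda)\|^2. \tag{3}$$
If $x_k$ solves the subproblem exactly, its optimality condition gives $L_1(\tilde x_k;\lambda_k)-\Phi(\lambda_k)\ge\frac12\|A(\tilde x_k-x_k)\|^2$. Hence
$$\|A\tilde x_k-b-\nabla\Phi(\lambda_k)\|\le\sqrt{2B_{in}}. \tag{4}$$

We call problem (1) *elementary* if $A=I$, $b=0$, $\mathcal X$ is a box, $f$ is a maximum of finitely many affine functions, and there is exactly one optimal multiplier. The next lemma is the interpolation theorem of Taylor, Hendrickx and Glineur [8], adapted to the ALM.

**Lemma II.2.** *Consider finitely many triples $(\lambda_i,r_i,\varphi_i)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$ such that*
$$\varphi_j-\varphi_i\le\langle r_i,\lambda_j-\lambda_i\rangle-\tfrac12\|r_j-r_i\|^2\quad\text{for all }i,j. \tag{5}$$
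*Suppose that one index $\star$ has $r_\star=0$, and that (5) is strict for $i=\star$, $j\ne\star$. Then there is an elementary problem with optimal multiplier $\lambda_\star$ in which each $r_i$ lies in $\mathcal X$ and minimizes $L_1(\cdot;\lambda_i)$ over $\mathbb R^p$. In particular, $\nabla\Phi(\lambda_i)=r_i$.*

*Proof.* Let $\ell_i(x)=\varphi_i+\frac12\|r_i\|^2-\langle\lambda_i+r_i,x\rangle$ and $f=\max_i\ell_i$. Choose a box containing every $r_i$ in its interior. The difference $\ell_i(r_i)-\ell_j(r_i)$ equals the right side of (5) minus its left side. Thus $-\lambda_i-r_i\in\partial f(r_i)$, which is the required optimality condition. Near $0$ we have $f=\ell_\star$, so $\lambda_\star$ is the only optimal multiplier. ∎

One extra coordinate lets us put the optimal multiplier close to the starting point.

**Lemma II.3.** *Let $R\ge8p$. Suppose that the triples $(\lambda_k,r_k,\varphi_k)$, $0\le k\le K$, satisfy (5) and*
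$$\lambda_0=0,\quad\varphi_0=0,\quad\varphi_k\le R/8,\quad\|r_k\|_\infty\le1,\quad\lambda_k^p=r_k^p=0.$$
*Then the conclusion of Lemma II.2 holds with $\hat r_k=r_k+\frac14e_p$ in place of $r_k$, and with $\lambda_\star=Re_p$.*

*Proof.* The shift by $\frac14e_p$ preserves (5), and $\|\hat r_k\|^2<p$. Add the triple $(Re_p,0,\varphi_\star)$ with $\varphi_\star=R/8+p/2$. Then $\varphi_k-\varphi_\star<-\frac12\|\hat r_k\|^2$, which is the strict inequality. By (5) for the pair $(k,0)$, we have $-\varphi_k\le-\langle r_k,\lambda_k\rangle$. Also $\varphi_\star\le R/4-\frac12\|\hat r_k\|^2$. Adding these two inequalities gives (5) for the pair $(k,\star)$. ∎

## III. Overflow Analysis

In this section we write $R=\|\lambda^\star\|$ and $\varepsilon=\theta\sqrt{2\rho B_{in}}/h$. With $\rho=h=1$, put
$$g_k=\theta\nabla\Phi(\lambda_k),\quad\mu_k=\lambda_k+g_k,\quad q_k=\lambda_{k+1}-\lambda_k,\quad\Delta_k=\theta\big(\Phi(\lambda^\star)-\Phi(\lambda_k)\big).$$
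Inequality (3) gives
$$\Delta_k-\Delta_{k+1}\ge\langle g_k,q_k\rangle+\langle g_{k+1}-g_k,q_k\rangle+\tfrac1{2\theta}\|g_{k+1}-g_k\|^2. \tag{6}$$
By (4), $q_k$ is a rounding of a vector within distance $\varepsilon$ of $g_k$. Therefore
$$\langle g_k,q_k\rangle\ge\|q_k\|^2-\tfrac12\|q_k\|_1-\varepsilon\|q_k\|. \tag{7}$$

### A. Dual Gap at the First Exit

The iterates can leave the ball of radius $R$ around $\lambda^\star$ only when the dual gap is small.

**Lemma III.1.** *Let Assumption II.1 hold. If $\|\lambda_k-\lambda^\star\|\le R<\|\lambda_{k+1}-\lambda^\star\|$, then $\|\mu_k-\lambda^\star\|\le R$ and*
$$2\min(1,2-\theta)\,\Delta_k\le(\sqrt p+2\varepsilon)R.$$

*Proof.* Applying (3) to $\lambda_k$ and $\lambda^\star$ in both orders, we get
$$\tfrac1{2\theta}\|g_k\|^2\le\Delta_k\le\langle g_k,\lambda^\star-\lambda_k\rangle-\tfrac1{2\theta}\|g_k\|^2.$$
Hence $a=\|\mu_k-\lambda^\star\|$ satisfies
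$$a^2\le R^2-2\Delta_k+(1-\tfrac1\theta)\|g_k\|^2\le R^2-2\min(1,2-\theta)\Delta_k.$$
In particular, $a\le R$. Since $\|\lambda_{k+1}-\mu_k\|\le\sqrt p/2+\varepsilon$, we also have $R-a\le\sqrt p/2+\varepsilon$. The claim follows from $R^2-a^2\le2R(R-a)$. ∎

### B. Damped Steps

We combine Lemma III.1 with the standard sufficient-decrease argument for gradient projection onto a nonconvex set; see, e.g., [9].

**Theorem III.2.** *Let Assumption II.1 hold, and let $\theta<1$ and $2\varepsilon<1-\theta$. Then the multiplier changes only finitely many times, and for all $k$,*
$$\|\lambda_k-\lambda^\star\|\le\Big(1+\frac{\sqrt p+2\varepsilon}{1-\theta-2\varepsilon}\Big)\|\lambda^\star\|.$$
*Moreover, $\sqrt p\le\Gamma_p(\theta)\le2+\sqrt p/(1-\theta)$.*

*Proof.* Integer vectors satisfy $\|q\|\le\|q\|_1\le\|q\|^2$. The last two terms of (6) sum to at least $-\frac\theta2\|q_k\|^2$. So (6) and (7) give
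$$\Delta_k-\Delta_{k+1}\ge\tfrac12(1-\theta-2\varepsilon)\|q_k\|^2\ge\tfrac12(1-\theta-2\varepsilon)\|q_k\|.$$
Since $\Delta_k\ge0$, only finitely many $q_k$ are nonzero. If the iterates leave the ball of radius $R$ around $\lambda^\star$, we sum this inequality from the first exit and apply Lemma III.1. This proves the upper bounds.

For the lower bound, fix $0<\xi<\frac12$ and define $r$ by $\theta r=(\frac12+\xi,\frac12-\xi,\dots,\frac12-\xi)$. Take the triples $(ke_1,r,kr^1)$ for $0\le k\le K$, together with
$$\big(Rr/\|r\|,\ 0,\ R\|r\|-\tfrac12\|r\|^2\big),\qquad R=Kr^1/\|r\|+2\|r\|.$$
Condition (5) holds with equality for $i\ne\star$, and strictly for $i=\star\ne j$. On the problem given by Lemma II.2, Algorithm 1 reaches $\lambda_K=Ke_1$. Letting $K\to\infty$ and then $\xi\to0$, we obtain $K/R\to\sqrt p$. ∎

### C. The Classical Step

At $\theta=1$, a step need not reduce the gap by any fixed amount. However, a unit cube has only $2^p$ vertices.

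**Theorem III.3.** *Let Assumption II.1 hold, and let $B_{in}=0$ and $1\le\theta\le1+4^{-p}/(8p)$. Then $\|\lambda_k\|\le13\sqrt p\,2^p\|\lambda^\star\|$ for all $k$.*

*Proof.* If $R<\frac13$, then $\|g_0\|<\frac12$ and the multiplier never moves. So let $R\ge\frac13$. Put $\gamma=\theta-1$, $N=2^p$ and $\delta_k=\mu_{k+1}-\mu_k$. Substituting $g_{k+1}-g_k=\delta_k-q_k$ in (6), and using (7) and $1/\theta\ge1-\gamma$, we get
$$\begin{aligned}\Delta_k-\Delta_{k+1}&\ge\tfrac12\big(\|q_k\|^2-\|q_k\|_1\big)+\tfrac12\|\delta_k\|^2-\gamma\big(\|\delta_k\|^2+\|q_k\|^2\big)\\&\ge\tfrac14\|\delta_k\|^2-\gamma p.\end{aligned} \tag{8}$$
The second line holds because $\gamma\le\frac14$, so that $\frac12(z^2-|z|)-\gamma z^2\ge-\gamma$ for every integer $z$.

Suppose that $\|\lambda_K-\lambda^\star\|>R$, and let $k_0<K$ be the first index to which Lemma III.1 applies. Then $\Delta_{k_0}\le\sqrt pR$. Since $\mu_k$ depends only on $\lambda_k$, we may delete cycles from the run and assume that $\lambda_{k_0},\dots,\lambda_K$ are distinct. Split $\{k_0,\dots,K-1\}$ into consecutive blocks of $N$ indices, where the last block may be shorter. Let $\ell$ be the sum of $\|\delta_k\|$ over a block. By (8) and the Cauchy–Schwarz inequality, the gap decreases over this block by at least $(2\ell^2-1)/(8N)$.

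Consider a block other than the last, starting at $k$. Two of the $N+1$ distinct points $\lambda_{k+1},\dots,\lambda_{k+N+1}$ are congruent modulo $2$, so they differ by at least $2$ in some coordinate. These points are roundings of $\mu_k,\dots,\mu_{k+N}$, so $\ell\ge1$. Thus the decrease is at least $\ell/(8N)$. For the last block it is at least $(\ell-2)/(8N)$.

It follows that $\sum_{k=k_0}^{K-1}\|\delta_k\|\le8N\Delta_{k_0}+2$. Since $\|\mu_{k_0}\|\le2R$ and $\|\lambda_K-\mu_{K-1}\|\le\sqrt p/2$, we conclude that
$$\|\lambda_K\|\le2R+8\sqrt p\,2^pR+2+\sqrt p/2\le13\sqrt p\,2^pR.\qquad∎$$

## IV. Worst-Case Construction

Inequality (8) suggests how to approach the bound. If $\mu_k$ moves by about $2^{-p}$ per iteration, it can travel a distance of about $2^p$ on one unit of dual gap. For this, $\mu_k$ must cross a rounding boundary at every iteration, and the whole trajectory must be consistent with one concave function. A Gray code provides the crossings, but it uses almost all the coordinates. We then have to enforce concavity over an exponential distance with only $o(p)$ further coordinates.

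### A. Walks and Loops

A *walk* in $\mathbb R^d$ is a sequence $(\lambda_k,\mu_k)\in\mathbb Z^d\times\mathbb R^d$, $k\in\mathbb Z$, such that
$$\|\mu_k-\lambda_k\|_\infty\le\tfrac12,\qquad\|\mu_k-\lambda_{k+1}\|_\infty\le\tfrac12.$$
Its *speed* is $\sup_k\|\mu_{k+1}-\mu_k\|_1$, which is at most $d$. For real $t$, let $\lambda(t)=\lambda_{\lceil t\rceil}$, let $\mu(t)$ interpolate the $\mu_k$ linearly, and let $r(t)=\mu(t)-\lambda(t)$. Then $\|r(t)\|_\infty\le\frac12$. We write $r_k=r(k)$ and $q_k=\lambda_{k+1}-\lambda_k$. In view of (5), define the *slack*
$$S(s,t)=\langle r(s),\lambda(t)-\lambda(s)\rangle-\tfrac12\|r(t)-r(s)\|^2. \tag{9}$$
Expanding the squares gives two other expressions:
$$\begin{aligned}2S(s,t)&=\|\mu(t)-\lambda(s)\|^2-\|\mu(t)-\lambda(t)\|^2-\|\mu(t)-\mu(s)\|^2\\&=2\langle r(s),\mu(t)-\mu(s)\rangle+\|r(s)\|^2-\|r(t)\|^2.\end{aligned} \tag{10}$$
Now $\lambda(t)$ is an integer point nearest to $\mu(t)$, and $|r^i(t)|=\operatorname{dist}(\mu^i(t),\mathbb Z)$. For a walk of speed at most $v$, the two lines of (10) therefore give, respectively,
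$$S(k+1,k)\ge-\tfrac12v^2,\qquad S(s,t)\ge-v|s-t|. \tag{11}$$

We use two operations on walks. The *product* of walks concatenates their coordinates and adds their slacks. A walk *slowed down* by an integer $N\ge1$ is $(\lambda(k/N),\mu(k/N))$. This is again a walk. Its speed is divided by $N$, and its slack is $S(s/N,t/N)$.

Let $|t|_P=\operatorname{dist}(t,P\mathbb Z)$. Consider a $P$-periodic walk of speed at most $v$, where $P\ge4$ is a power of two, and let $0<\alpha\le v$.

- The walk is a *coarse loop* with slope $\alpha$ and defect $E$ if $S(s,t)\ge\alpha|s-t|_P-E$ for all real $s,t$.
- It is a *fine loop* with slope $\alpha$ if all $q_k$ are nonzero and $S(k,j)\ge\alpha|k-j|_P$ for all integers with $k-j\not\equiv1\pmod P$.

In both cases, $H=\alpha P$ is the *amplitude* and $D=v/\alpha$ is the *distortion*. We need a fine loop with very small speed and very large amplitude. The following lemma increases the amplitude.

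**Lemma IV.1.** *Consider a fine loop with parameters $P',\alpha',v',H'$ and a coarse loop with parameters $P,\alpha,v,H,D,E$. Suppose that*
$$32DE\le H'\le H,\qquad v'\le\min(1,v,E).$$
*Then there is a fine loop of amplitude $H/2$, slope at least $\alpha'/(8D)$ and speed at most $2v'$, whose dimension is the sum of the two dimensions.*

*Proof.* Let $N$ be the power of two with $2v/\alpha'\le N<4v/\alpha'$. Slow down the coarse loop by $N$ and take the product with the fine loop. Since $NP\ge H/\alpha'\ge P'$, the product is $NP$-periodic. Its speed is at most $v'+\alpha'/2\le2v'$, and all its $q_k$ are nonzero. We show that it has slope $\alpha/(2N)$, which proves the lemma.

Let $k-j\not\equiv1\pmod{NP}$. By periodicity we may assume that $\tau=|k-j|$ equals $|k-j|_{NP}$. If $\tau\le P'/2$, then (11) gives
$$S(k,j)\ge\alpha'\tau-v\tau/N\ge\alpha'\tau/2\ge\alpha\tau/(2N).$$
Otherwise, $\tau>H'/(2\alpha')\ge4NE/\alpha$. The fine loop contributes at least $-v'^2/2\ge-E$, so
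$$S(k,j)\ge\alpha\tau/N-2E\ge\alpha\tau/(2N).\qquad∎$$

### B. Short Time Scales

The integer points of our first loop run through the reflected Gray code [10].

**Lemma IV.2.** *For every $m\ge1$ there is a walk in $\mathbb R^{m+1}$ with*
$$P=2^{m+1},\qquad\alpha=2^{-m-7},\qquad v=(m+1)2^{-m-4}$$
*that is both a fine loop and a coarse loop with defect $2^{-m-5}$. Thus $H=2^{-6}$ and $D=8(m+1)$.*

*Proof.* Let $\kappa=2^{-m-4}$, and define the triangle waves
$$w_i(t)=|t|_{2^{i+2}}-2^i\quad(0\le i<m),\qquad w_m(t)=w_{m-1}(t-2^{m-1}).$$
They are $P$-periodic and linear between integers. For $i<m$, the wave $w_i$ changes sign at the odd multiples of $2^i$. The wave $w_m$ changes sign at the multiples of $2^m$. So exactly one wave changes sign at each integer.

Set $\mu^i(t)=\frac12+\kappa w_i(t)$. Set $\lambda_k^i=1$ if $w_i>0$ on $(k-1,k)$, and $\lambda_k^i=0$ otherwise. This is a walk of speed $v$ with all $q_k\ne0$.

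Let $\tau=|s-t|_P$, and let $M$ be the sum of $|w_i(t)|$ over those $i$ with $\lambda^i(s)\ne\lambda^i(t)$. We have
$$\|\mu(t)-\mu(s)\|^2\le\kappa^2\tau\sum_i2\max|w_i|\le\kappa\tau/4.$$
The first line of (10) therefore gives $S(s,t)\ge\kappa(M-\tau/8)$.

To bound $M$, put $a_i=\big||s|_{2^{i+1}}-|t|_{2^{i+1}}\big|$ for $0\le i\le m$, and $a_{m+1}=\tau$. We claim that $a_{i+1}=a_i$ if $\lambda^i(s)=\lambda^i(t)$, and that $a_{i+1}\le a_i+2|w_i(t)|$ otherwise. For $i<m$, this follows from
$$a_{i+1}=|w_i(s)-w_i(t)|,\qquad a_i=\big||w_i(s)|-|w_i(t)|\big|.$$
For $i=m$, the zeros of $w_m$ cut $\mathbb R/P\mathbb Z$ into two closed half circles, and $|\cdot|_P$ is an isometry on each. If $\lambda^m(s)=\lambda^m(t)$, then $s$ and $t$ lie in the same half, so $a_m=\tau$. Otherwise $s$ and $-t$ lie in the same half, so $a_m=|s+t|_P\ge\tau-|2t|_P=\tau-2|w_m(t)|$.

Summing over $i$ gives $\tau\le a_0+2M\le1+2M$. This proves the coarse bound. For $\tau\ge2$, it gives $M\ge\tau/4$ and hence $S\ge\kappa\tau/8$. For the fine bound, the only other nontrivial case is $(s,t)=(k,k+1)$, where $M=1$. ∎

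### C. Long Time Scales

Alon and Vũ [11] proved that the largest possible absolute value of an entry of $Q^{-1}$, over invertible matrices $Q\in\{0,1\}^{n\times n}$, is $n^{(1/2+o(1))n}$. Let $n$ be a sufficiently large power of two, and put
$$B=B(n)=n^{n/8}.$$
Then $B$ is a power of two, $B\ge11n^2$, $B^8\le2^{B/2}$ and $B(2n)\le B(n)^3$. By [11], we can fix $Q$ so that the largest absolute entry of $Q^{-1}$ lies in $[B^3,B^5]$.

The columns of $Q$ span $\mathbb R^n$, yet they are all almost orthogonal to one direction. A walk can move in this direction while keeping precise control of that component of $r$.

**Lemma IV.3.** *There are a vector $U\in\mathbb R^{2n}$ with $\|U\|_\infty=1$ and a positive integer $J\le B^{16}$ with the following property. Let $Y:\mathbb R\to\mathbb R$ be $B^{-6}$-Lipschitz, and let $G:\mathbb R\to[-\frac12,\frac12]$ be $\frac12B^{-3}$-Lipschitz. Then some walk in $\mathbb R^{2n}$ satisfies, for all $t$,*
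$$\|\lambda(t)-Y(t)U\|_1\le4n^2,\qquad|\langle r(t),U\rangle-G(t)|\le B^{-3}. \tag{12}$$
*Suppose also that $2n$ divides $P$, that $G$ is $P$-periodic, and that $Y(t+P)=Y(t)+\sigma$ with $\sigma\in\{0,J\}$. Then $\lambda_{k+P}=\lambda_k+\sigma U$ and $r_{k+P}=r_k$.*

*Proof.* Let $(i_0,j_0)$ be the position of an entry of $Q^{-1}$ of largest absolute value. Let $u^T$ be row $i_0$ of $Q^{-1}$ divided by this entry. Then $u^{j_0}=\|u\|_\infty=1$ and $\|Q^Tu\|_\infty\le B^{-3}$. Put
$$U=(u,u),\qquad\hat Q=\operatorname{diag}(Q,Q),\qquad c=\hat Q^{-1}U,$$
so that $\|c\|_\infty\le nB^5$. Let $J=|\det Q\cdot(\operatorname{adj}Q)_{i_0j_0}|$. Then $Jc$ is an integer vector, and $J\le(n!)^2\le B^{16}$.

For $1\le l\le2n$, let $k_l$ be the largest integer not exceeding $k$ that is congruent to $l$ modulo $2n$. Define
$$z_k^l=\lfloor c^lY(k_l)\rfloor,\qquad\lambda_k=\hat Qz_k.$$
Over a time interval of length $2n$, the quantity $c^lY$ changes by at most $2n^2/B\le1$. Hence $\|z_{\lceil t\rceil}-Y(t)c\|_\infty\le2$, which gives the first bound in (12). For the same reason, $q_k$ is zero or plus or minus the $l$-th column of $\hat Q$, where $l\equiv k+1$. In particular, $|\langle q_k,U\rangle|\le B^{-3}$.

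Let $j(k)\in\{j_0,j_0+n\}$ lie in the half of the coordinates that does not contain this $l$. Set
$$\mu_k=\lambda_k+\tfrac12q_k+G(k)e_{j(k)}.$$
The last two terms have disjoint supports, so this defines a walk. For $t\in(k-1,k]$, the vector $r(t)$ is a convex combination of
$$\tfrac12q_k+G(k)e_{j(k)}\quad\text{and}\quad-\tfrac12q_{k-1}+G(k-1)e_{j(k-1)}.$$
This gives the second bound in (12). The last claim follows from $z_{k+P}=z_k+\sigma c$. ∎

Next, we let such walks follow circles with geometrically spaced periods. This use of many scales comes from the quasi-helices of Kahane [12] and the embeddings of Assouad [13].

**Lemma IV.4.** *Let $H$ be a power of two with $1\le H\le2^{B/2}$. There is a coarse loop with amplitude $H$, with $v=E=B^2$ and $D=B^{10}$, and with dimension at most $32(n+\log H/\log n)$.*

*Proof.* Let $P=HB^8\le2^B$. Let $\mathcal T$ consist of those numbers $P,P/B,P/B^2,\dots$ that are at least $B^4$. Then $|\mathcal T|\le\log P/\log B\le B$. For each $T\in\mathcal T$ and each $\psi\in\{\cos,\sin\}$, apply Lemma IV.3 with
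$$Y(t)=B^{-6}\frac T{2\pi}\,\psi(2\pi t/T),\qquad G(t)=-\tfrac12\psi(2\pi t/T).$$
The product of these walks is $P$-periodic. Its dimension is $4n|\mathcal T|$, which satisfies the stated bound. The dimension is also at most $B^2$, and so is the speed.

Let $\tau=|s-t|_P$. By (9) and (12), each factor has slack at least
$$G(s)\big(Y(t)-Y(s)\big)-B^{-9}\tau-5n^2.$$
For the two factors with a given $T$, the first terms add up to
$$B^{-6}\frac T{4\pi}\big(1-\cos(2\pi\tau/T)\big)\ge0.$$
If $\tau\ge B^4$, some $T\in\mathcal T$ satisfies $2\tau\le T<2B\tau$. For this $T$ we have $1-\cos(2\pi\tau/T)\ge8\tau^2/T^2$, so the last display is at least $B^{-7}\tau/\pi$. If $\tau<B^4$, then $B^{-7}\tau/\pi\le1$. In both cases,
$$S(s,t)\ge B^{-7}\tau/\pi-1-2B\big(B^{-9}\tau+5n^2\big)\ge B^{-8}\tau-B^2.\qquad∎$$

We now join the time scales.

**Lemma IV.5.** *For all sufficiently large $m$, there is a fine loop of dimension $m+O(m/\log m)$ with*
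$$v=m2^{-m},\qquad\alpha=2^{-m-\sqrt m},\qquad P\ge2^{70m}.$$

*Proof.* Start with the fine loop of Lemma IV.2, which has amplitude $2^{-6}$. Apply Lemma IV.1 three times, with the following coarse loops. All inequalities below hold for large $m$.

1. Take the product of $\lceil\sqrt m\rceil$ copies of the loop of Lemma IV.2 with parameter $\lceil\log m\rceil$. Copying multiplies $\alpha$, $v$ and $E$ by the number of copies. So $D_1=O(\log m)$, $E_1=\Theta(m^{-1/2})$ and $H_1=\lceil\sqrt m\rceil/64$. In particular, $32D_1E_1\le2^{-6}\le H_1$. The dimension is $O(\sqrt m\log m)$.

2. Use Lemma IV.4 with the largest power of two $n_2$ such that $B_2=B(n_2)\le m^{1/25}$, and with $H_2=2^{B_2/2}$. Then $B_2\ge m^{1/75}$, and $32D_2E_2=32B_2^{12}\le H_1/2\le H_2$. The dimension is $O(m^{1/25})$.

3. Use Lemma IV.4 with the largest power of two $n_3\le m^{1/100}$, and with $H_3=2^{70m+1}$. This is allowed because $B_3=B(n_3)$ grows faster than every power of $m$. Since $\log B_3\le m^{1/100}\log m$, we have $32D_3E_3=32B_3^{12}\le H_2/2\le H_3$. The dimension is $O(m/\log m)$.

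At every stage, the speed bound of the fine loop is at most $8(m+1)2^{-m-4}\le m2^{-m}$. So the condition $v'\le\min(1,v,E)$ holds as well. The final slope is at least
$$2^{-m-7}/(8^3D_1D_2D_3)\ge2^{-m-\sqrt m}.$$
The final amplitude is $2^{70m}$ and the slope is at most $1$, so $P\ge2^{70m}$. Finally, a fine loop remains one if its slope parameter is decreased. ∎

### D. Exponential Growth and Divergence

In the next two theorems, $C$ and $p_0$ are absolute constants, and $\rho,h>0$ are arbitrary.

For the proofs, put $m=p-\lceil C_1p/\log p\rceil$ and take the loop of Lemma IV.5. Also fix a power of two $n$ with $2^m\le B(n)\le2^{3m}$, so that $n=O(m/\log m)$. For a suitable constant $C_1$ and large $p$, we have $p\le2m$, and the dimension of the loop plus $2n$ is less than $p$. We pad vectors with zeros to length $p$, and we translate walks so that $\lambda_0=0$.

**Theorem IV.6** (Exponential growth). *Let $p\ge p_0$ and $8ph\le R\le2^ph$. There is an elementary problem with $p$ constraints and $\|\lambda^\star\|=R$ on which Algorithm 1, with $\theta=1$ and $B_{in}=0$, reaches an iterate with*
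$$\|\lambda_K\|_\infty\ge2^{\,p-Cp/\log p}\,R.$$
*Consequently, $\Gamma_p(1)=2^{p(1+o(1))}$.*

*Proof.* Let $K=\lfloor R/(8v^2)\rfloor$, so that $K\le2^p4^m\le P/2$. For $0\le k\le K$, take $\lambda_k$ and $r_k$ from the loop, and set $\varphi_k=v^2k\le R/8$. We claim that
$$\varphi_j-\varphi_k<S(k,j)\qquad\text{for }j\ne k.$$
If $k=j+1$, this follows from (11). Otherwise, $S(k,j)\ge\alpha|k-j|$, and $\alpha>v^2$.

These finitely many inequalities are strict. Hence (5) still holds if every $r_k$ is replaced by $r_k'=(1-\xi)r_k+\xi q_k$ with a small $\xi>0$. Moreover, $\|r_k'\|_\infty\le1$ and
$$\|\lambda_k+r_k'-\lambda_{k+1}\|_\infty\le(1-\xi)/2<\tfrac12.$$
Lemma II.3 gives an elementary problem with $\lambda^\star=Re_p$ and $\nabla\Phi(\lambda_k)=r_k'+\frac14e_p$. On this problem, Algorithm 1 generates $\lambda_0,\dots,\lambda_K$ without meeting a tie.

By (9), $\alpha K\le S(0,K)\le\frac12\|\lambda_K\|_1$. Since $K\ge R/(16v^2)$, we obtain
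$$\|\lambda_K\|_\infty\ge\frac{2\alpha K}p\ge\frac{2^{m-\sqrt m}}{8pm^2}\,R\ge2^{\,p-Cp/\log p}R.$$
For general $\rho$ and $h$, undo the normalization and rescale $x$ to keep $A=I$. The matching upper bound is Theorem III.3. ∎

A slightly longer step removes the need to spend any dual gap, so the motion can continue forever.

**Theorem IV.7** (Divergence). *Let $p\ge p_0$, $R\ge8ph$ and $1+4^{-p+Cp/\log p}\le\theta<2$. There is a problem with $p$ constraints, a convex piecewise affine objective, a box $\mathcal X$ and an optimal multiplier of norm $R$, on which Algorithm 1 with $B_{in}=0$ gives $\|\lambda_k\|\to\infty$. Consequently,*
$$\inf\{\theta:\Gamma_p(\theta)=\infty\}=1+4^{-p(1+o(1))}.$$

*Proof.* Let $B=B(n)$. Apply Lemma IV.3 with $Y(t)=Jt/B^{22}$, $G=0$ and period $B^{22}$. Slow this walk down by $P/B^{22}\ge2^{4m}$, so that its speed is at most $\alpha/2$. Take the product with the fine loop, and extend $U$ by zeros. The product has speed at most $2v$, and
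$$\lambda_{k+P}=\lambda_k+JU,\qquad r_{k+P}=r_k.$$
By (11), we have $S(j+1,j)\ge-2v^2$, and $S(k,j)\ge\frac\alpha2|k-j|$ for all other pairs with $|k-j|\le P/2$. By (12), $|\langle r(t),U\rangle|\le B^{-3}$. Since $q_k=r_k-\lim_{t\downarrow k}r(t)$, we also have $|\langle q_k,U\rangle|\le2B^{-3}$.

Let $\Pi$ be the orthogonal projection onto $U^\perp$. Put $\xi=8B^{-3}$ and
$$\tilde r_k=\Pi\big((1-\xi)r_k+\xi q_k\big).$$
Here $\Pi$ changes each coordinate by at most $2B^{-3}=\xi/4$. Therefore
$$\|\tilde r_k-q_k\|_\infty<\tfrac12,\qquad\|\tilde r_k-r_k\|_\infty\le\xi. \tag{13}$$
Let $\tilde S$ be the expression (9) with $\tilde r$ in place of $r$. Since $\|\lambda_j-\lambda_k\|_1\le p|k-j|$, we have
$$|\tilde S(k,j)-S(k,j)|\le5p\xi|k-j|\le v^2|k-j|.$$
Thus $\tilde S(j+1,j)\ge-3v^2$, and $\tilde S(k,j)\ge0$ for all other pairs with $|k-j|\le P/2$.

We now verify (5) for the triples $(\lambda_k,\tilde r_k/\theta,0)$. After multiplication by $\theta$, it reads
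$$\tilde S(k,j)+\frac{\theta-1}{2\theta}\|\tilde r_j-\tilde r_k\|^2\ge0. \tag{14}$$
The vectors $\tilde r_k$ are $P$-periodic and orthogonal to $U$. So the left side of (14) is $P$-periodic in each index, and only the case $k=j+1$ remains. In this case $r_{j+1}-r_j=\mu_{j+1}-\mu_j-q_j$ with $q_j\ne0$, so
$$\|\tilde r_{j+1}-\tilde r_j\|\ge1-2v-2\xi\ge\tfrac12.$$
Hence (14) holds if $\theta-1\ge48v^2=48m^24^{-m}$. This follows from our assumption on $\theta$ when $C$ is large enough.

Condition (5) is unchanged if $\lambda_k$ is replaced by the $P$-periodic sequence $\Pi\lambda_k$. Apply Lemma II.3 to the triples $(\Pi\lambda_k,\tilde r_k/\theta,0)$, $0\le k<P$. Let $f$, $\mathcal X$ and $L_1$ belong to the resulting problem, and consider
$$\min f(\Pi x)\quad\text{s.t.}\quad\Pi x=0,\quad x\in\mathcal X.$$
Its augmented Lagrangian is $L_1(\Pi x;\Pi\lambda)$. At $\lambda=Re_p$ it is minimized by $x=0$, so $Re_p$ is an optimal multiplier. At $\lambda=\lambda_k$ it is minimized by $x=\tilde r_k/\theta+\frac14e_p\in U^\perp$, and this vector is also the residual. By (13) and $\theta/4<\frac12$, Algorithm 1 generates $\lambda_k$ for every $k\ge0$. This sequence diverges because $JU\ne0$. The formula for the infimum now follows from Theorems III.2 and III.3. ∎

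The constraints in this example are linearly dependent, but $\Gamma_p(\theta)=\infty$ does not rely on that. Apply Lemma II.3 directly to $(\lambda_k,\tilde r_k/\theta,0)$, $0\le k\le K$. For every $K$, this gives an elementary problem with $\|\lambda^\star\|=R$ and the same first $K$ iterations.

## V. Fixed-Point Implementation

Suppose, as in [1], that a bound on $\|\lambda^\star\|$ is known. Without the projection, the multiplier registers need $\log\Gamma_p(\theta)+O(1)$ guard bits in the worst case, beyond the bits that represent this bound. Table I collects the results.

**Table I.** Worst-case growth with exactly solved subproblems. The last two rows assume $p\ge p_0$.

| Step ratio | Growth factor $\Gamma_p(\theta)$ | Guard bits |
|---|---|---|
| Fixed $\theta<1$ | From $\sqrt p$ to $2+\sqrt p/(1-\theta)$ | $\frac12\log p+O(1)$ |
| $\theta=1$ | From $2^{p-Cp/\log p}$ to $13\sqrt p\,2^p$ | $p(1+o(1))$ |
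| $1+4^{-p+Cp/\log p}\le\theta<2$ | $\infty$ | No finite number suffices |

For the step $\theta=\frac12$ of [1] and $B_{in}\le h^2/(32\rho)$, Theorem III.2 gives
$$\|\lambda_k-\lambda^\star\|\le(2+4\sqrt p)\|\lambda^\star\|.$$
The projection onto any box containing this ball is then never active.

The rounding mode matters. Take $\rho=h=1$, $f(x)=-x/2$, $\mathcal X=[-1,1]$, and the two constraints $x=0$ and $-x=0$. If step 2 rounds downward, the residuals alternate between $\pm(\frac14,-\frac14)$, and $\lambda_{2k}=(-k,-k)$ for every $0<\theta<2$.

Theorems IV.6 and IV.7 are asymptotic, and the constants from our proofs are large. The objectives have exponentially many pieces, and their coefficients are not restricted to the grid. The excursion in Theorem IV.6 takes exponentially many iterations. These theorems limit overflow guarantees that are uniform over convex problems and over time. They do not predict the behavior of small or typical instances.

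## VI. Conclusion

We determined the worst-case range of the multipliers in the unprojected ALM with round-to-nearest and exactly solved subproblems. With a fixed damped step, the projection of [1] can be traded for $\frac12\log p+O(1)$ guard bits, and this is optimal. With the classical step, the price is asymptotically one guard bit per constraint. For large $p$, an exponentially small over-relaxation already permits divergence. The corresponding questions for ADMM, and for problems of polynomial description length, are not settled here.
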